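# Sampling the imaginary data of Laplace power-expected-posterior priors: random walks on non-separable responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Laplace power-expected-posterior (LPEP) prior for logistic regression averages over imaginary responses that the design cannot separate, and its sampler explores them mainly by flipping a few labels at a time. We ask when this can be done efficiently, for $n$ observations and $p$ covariates in general position. If all non-separable responses have equal weight, label flipping mixes in $O(n^4)$ steps for every design and every $p\le n-3$. This follows from an isoperimetric inequality for the chambers of a hyperplane arrangement, which extends a recent three-dimensional mixing bound to all dimensions. Under the Beta-Binomial weights of the LPEP, the worst-case mixing time is $\exp\{\Theta(p^2/n)+O(\log n)\}$, so it is polynomial exactly when $p=O(\sqrt{n\log n})$. For unrestricted algorithms there is a sharp threshold at $p/n=1/2$: exact sampling is easy below it, and approximate sampling is NP-hard above it. Both negative results extend to the posterior distribution of the imaginary sample.

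## 1 Introduction

Imaginary training samples are a standard device for building default priors for model selection (e.g., see Pérez and Berger, 2002, and Fouskakis et al., 2015, 2018). In logistic regression they raise a difficulty, because a binary sample may be separable, in which case it has no maximum likelihood estimate (Albert and Anderson, 1984). The Laplace power-expected-posterior (LPEP) prior of Porwal and Rodriguez (2021) resolves this by conditioning a Beta-Binomial imaginary sample on non-separation. The sample then becomes a latent variable in a Markov chain Monte Carlo algorithm. Its state space is a subset of $\{0,1\}^n$ whose shape depends on the design.

The size of this subset is well understood. Cover (1965) counted it for designs in general position, and Candès and Sur (2020) located the phase transition for its probability under Gaussian designs. Much less is known about moving around in it. Non-separable responses correspond to the chambers of a hyperplane arrangement, and flipping a label crosses one wall. The chamber walks of Brown and Diaconis (1998) use different moves and generally have a different stationary law. The closest work is Marc (2026), who studies edge isoperimetry in chamber graphs and obtains a mixing time of order $q^2\log q$ for $q$ planes in general position in three dimensions. We know of no polynomial bound when the dimension grows. For the LPEP the relevant dimension is $n-p-2$.

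In this paper we ask whether the imaginary sample can be drawn efficiently, by label flipping or by any other method. We show that the constraint alone creates no serious bottleneck in any dimension. Combined with the Beta-Binomial weights, however, it produces two thresholds. Label flipping can fail once $p$ exceeds the order $\sqrt{n\log n}$. Every polynomial-time method can fail once $p/n$ exceeds $1/2$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Section 2 recalls the LPEP. Section 3 gives the general result on arrangements, and Section 4 treats logistic regression. Section 5 discusses the scope of the results. All proofs are in the appendices.

## 2 The LPEP prior and its imaginary samples: A brief review

Let $X$ be an $n\times(p+1)$ design matrix with rows $x_i^T$ and first column $\mathbf 1$. A matrix is in *general position* if none of its maximal minors vanishes. We assume throughout that $X$ is in general position, as holds almost surely when the covariates have a joint density, and that $n\ge p+3$.

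We write $z\in\{0,1\}^n$ for an imaginary sample, $|z|$ for its number of ones, and $s_i=2z_i-1$. The sample is *admissible* if no $\beta\ne0$ satisfies $s_ix_i^T\beta\ge0$ for all $i$. Equivalently, every submodel has a finite maximum likelihood estimate. Let $A=A(X)$ be the set of admissible samples. The LPEP draws $z$ from

$$
m^*(z)=\frac{\tilde m(z)\,\mathbf 1(z\in A)}{Z},\qquad \tilde m(z)=w_{|z|},\qquad w_k=\frac1\pi\int_0^1t^{k-1/2}(1-t)^{n-k-1/2}\,dt,
$$

where $Z=\tilde m(A)$. Given $z$, the coefficients of model $\gamma$ have the prior $\mathsf N(\hat\beta_\gamma(z),\delta H_\gamma(z)^{-1})$. Here $\hat\beta_\gamma(z)$ and $H_\gamma(z)$ are the maximum likelihood estimate and observed information computed from $z$. The unit information version takes $\delta=n$.

The sampler in Appendix E of Porwal and Rodriguez (2021) updates $z$ by one Metropolis-Hastings step per iteration. A *local* proposal flips at most five labels. A *global* proposal draws all labels independently. When $\delta=n$ their log-odds are $\eta_i/n$, where $\eta_i$ is the current linear predictor.

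We first study the basic local move. The *flip chain* for a target $\pi$ on $A$ stays put with probability $1/2$. Otherwise it proposes to flip a uniformly chosen label and applies the Metropolis rule. Mixing times refer to total variation distance $1/4$ from the worst initial state. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

## 3 Random walks on the chambers of a hyperplane arrangement

Consider $q$ affine hyperplanes in $\mathbb R^d$, with $1\le d\le q$, such that any $d$ of them meet in a single point and no $d+1$ meet. They cut out $N=\sum_{k\le d}\binom qk$ chambers. Two chambers are adjacent if exactly one hyperplane separates them. For a set $S$ of chambers, let $\partial S$ be the set of edges leaving $S$. Write $h(x)=-x\log x-(1-x)\log(1-x)$.

**Theorem 1.** *Every nonempty proper set $S$ of chambers satisfies*

$$
|\partial S|\ge\frac N{2q}\,h\!\left(\frac{|S|}N\right)
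\qquad\text{and}\qquad
|\partial S|\ge\frac14\left(|S|^{1-1/d}+|S^c|^{1-1/d}-N^{1-1/d}\right).
$$

*The lazy simple random walk on the chambers has mixing time at most $Cd^2q^2$.*

The proof is in Appendix B. The constant in the first inequality does not depend on $d$. The second gives $|\partial S|\ge (c/d)|S|^{(d-1)/d}$ for $|S|\le N/2$, which is the exponent of the $d$-dimensional grid. At $d=3$ the mixing bound removes the logarithm from that of Marc (2026).

The idea is to count the edges *inside* $S$ and inside its complement. Haussler (1995) bounded the edge density of a set system of given Vapnik-Chervonenkis dimension by shifting, and Rubinstein et al. (2009) found the sharp bound, which chamber graphs attain. We show that smaller systems fall short of that density by a definite amount. The edges left over must lie in $\partial S$.

## 4 Sampling imaginary responses for logistic regression

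### 4.1 Fair-coin weights

Suppose first that the Beta-Binomial law is replaced by independent fair coins, so that the target is uniform on $A$.

**Theorem 2.** *Join two admissible samples when they differ in one label. Every nonempty $S\subset A$ with $|S|\le|A|/2$ satisfies*

$$
|\partial S|\ge\frac{|S|}{8n}\log\frac{|A|}{|S|}.
$$

*In particular $A$ is connected, and the flip chain for the uniform law on $A$ has mixing time at most $Cn^4$.*

The proof is in Appendix C. The order $1/n$ is optimal, since the graph is a cycle of length $2n$ when $n=p+3$. The range of $p$ is also optimal, since for $n=p+2$ there are only two admissible samples and they are complementary. The theorem includes the regime $p/n>1/2$, where $A$ is an exponentially small part of the cube.

### 4.2 Beta-Binomial weights

Let $T(n,p)$ be the largest mixing time of the flip chain for $m^*$ over all designs in general position.

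**Theorem 3.** *For all $n\ge p+3$,*

$$
c\,n^{-2}\exp\{p^2/(8n)\}\le T(n,p)\le C\,n^6\exp\{Cp^2/n\}.
$$

*Hence $T(n,p)$ is bounded by a polynomial in $n$ if and only if $p=O(\sqrt{n\log n})$.*

The proof is in Appendix E. The lower bound uses a design for which many samples with very few ones are admissible, but samples with about $p/4$ ones rarely are. The Beta-Binomial law gives every value of $|z|$ probability at least $1/(2n)$, so the chain has to cross this gap.

### 4.3 A computational threshold

**Theorem 4.**

*(i) If $n\ge2p+2$, rejection sampling from $\tilde m$ gives an exact draw from $m^*$ after at most $4\sqrt n$ separation checks on average.*

*(ii) Fix a rational $\kappa\in(1/2,1)$. Suppose that a randomized polynomial-time algorithm, given any rational design in general position with $p=\lfloor\kappa n\rfloor$, samples within total variation distance $1/4$ of $m^*$. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

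The proof is in Appendix F. Each separation check is a linear program, and part (i) follows quickly from Cover's count. Part (ii) builds on the hardness of minimizing the errors of a linear classifier (Johnson and Preparata, 1978; Höffgen et al., 1995). The additional work is to make $m^*$ concentrate on optimal solutions while keeping general position and an arbitrary ratio $\kappa>1/2$. By Theorem 2, the same designs are easy under fair-coin weights.

### 4.4 Posterior sampling

The negative results persist once data are observed.

**Theorem 5.** *Use the unit information LPEP and a model prior that gives the intercept-only model probability at least $1/n$, such as the Beta-Binomial$(1,1)$.*

*(i) For $4\le p\le n/3$ there is a design in general position with the following property. If the observed responses are independent fair coins, then with probability at least $1-C/n$ the full sampler of Section 2, with both local and global proposals, has mixing time at least $cn^{-10}\exp\{p^2/(8n)\}$.*

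*(ii) Theorem 4(ii) remains true when the input includes the observed responses and $m^*$ is replaced by the posterior law of $z$.*

The proof is in Appendix G.

## 5 Discussion

The choice of weights for the imaginary sample determines its worst-case computational cost. With fair coins, local moves always suffice. With Beta-Binomial weights and $n\ge 2p+2$, independent proposals from $\tilde m$ avoid the bottleneck of Theorem 3. The nearly fair global proposals of the existing sampler do not.

The lower bounds concern specially constructed designs and are asymptotic. For the values $n=500$ and $p=100$ used by Porwal and Rodriguez (2021), the exponent $p^2/(8n)$ is only $2.5$, so they cast no doubt on those experiments. Theorem 5(ii) applies to algorithms that sample $z$, and does not rule out computing model probabilities by another route.

Our upper bounds concern the prior law of $z$. Extending them to the posterior would require control of the Gaussian factor near separation. We have not determined the best power of $n$ in Theorem 2 or the best constant in the exponent of Theorem 3.

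## Appendix A. Preliminary facts

**Geometry.** A matrix $U$ *realizes* a binary pattern on an index set $I$ if some $\xi$ satisfies $s_i(U\xi)_i>0$ for all $i\in I$. When $I$ is not mentioned, it consists of all rows.

Let the $n-p-1$ columns of $U$ be a basis of $\ker X^T$. By Stiemke's theorem of the alternative, $A$ is the set of patterns realized by $U$. Complementary maximal minors of $X$ and $U$ are proportional up to sign, so one matrix is in general position exactly when the other is. The formula of Cover (1965) gives

$$
|A|=2\sum_{k\le n-p-2}\binom{n-1}k,\qquad\text{so that}\quad |A|\ge2^{n-1}\ \text{ if } n\ge2p+2. \tag{1}
$$

If $z\in A$, then $0$ lies in the convex hull of the vectors $s_ix_i$. By Carathéodory's theorem and general position, some $p+2$ of them have a linear dependence with positive coefficients. We call their index set a *witness*. Every sample that agrees with $z$ on a witness is admissible.

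**Weights.** We have $\binom nkw_k=4^{-n}\binom{2k}k\binom{2n-2k}{n-k}$, and $4^{-k}\binom{2k}k\ge1/(2\sqrt k)$ for $k\ge1$. Therefore

$$
\frac1{2n}\le\binom nkw_k\le1,\qquad\frac{w_{k+1}}{w_k}=\frac{2k+1}{2n-2k-1}. \tag{2}
$$

**Markov chains.** For a chain with stationary law $\pi$, let $Q(S,S')$ be the stationary probability of a step from $S$ to $S'$. For $u\le1/2$, let $\Phi(u)$ be the minimum of $Q(S,S^c)/\pi(S)$ over $0<\pi(S)\le u$. Put $\Phi(u)=\Phi(1/2)$ for $u>1/2$. We use three standard results.

- **(M1)** A finite irreducible lazy chain has mixing time at most $C+\int_{4\pi_{\min}}^{16}4\,du/\{u\Phi(u)^2\}$ (Morris and Peres, 2005).
- **(M2)** In a finite lazy reversible chain, route mass $\pi(z)\pi(z')$ between each pair $z,z'$ along paths of length at most $\ell$. If each edge $e$ carries at most $\rho\,Q(e)$, the mixing time is at most $C\rho\ell\log(4/\pi_{\min})$ (Sinclair, 1992).
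- **(M3)** The mixing time is at least $\min\{\pi(S),\pi(S^c)\}/\{4Q(S,S^c)\}$ (Levin and Peres, 2017, Section 7.2). This follows by starting from $\pi$ conditioned on the smaller set and taking a union bound, so it needs neither reversibility nor a finite state space.

## Appendix B. Proof of Theorem 1 (Isoperimetry for chambers)

Identify the chambers with their sign patterns in $\{0,1\}^q$. For $S\subset\{0,1\}^q$, let $e(S)$ count the cube edges inside $S$. For $0<x\le1$ put

$$
F(x)=\sum_{k=0}^d\binom qkx^k,\qquad a_k=\binom qk\frac{x^k}{F(x)}\quad(0\le k\le d).
$$

Let $\mu(x)$ and $V(x)$ be the mean and variance of the distribution $(a_k)$, and set $F(0)=1$ and $\mu(0)=0$.

The edges crossing a given hyperplane correspond to the chambers of the arrangement induced on it. The total number of edges is therefore

$$
q\sum_{k\le d-1}\binom{q-1}k=N\mu(1). \tag{3}
$$

**Step 1: if $S$ is a set of chambers with $|S|=F(x)$, then $e(S)\le|S|\,\mu(x)$.**

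A family *shatters* a set of coordinates if it displays every pattern on that set. Since $d+1$ hyperplanes in $\mathbb R^d$ create fewer than $2^{d+1}$ chambers, $S$ shatters no set of size $d+1$.

To *shift* in coordinate $i$, change the $i$-th entry of each member from $1$ to $0$ unless the result is already a member. This preserves the size of the family and the number of edges in direction $i$. Call a pair of cube vertices that differ only in coordinate $i$ a *fibre*. After the shift, the number of edges between two adjacent fibres equals the smaller of their occupancies, which is the largest value possible. Thus $e$ does not decrease.

Shifting creates no new shattered set. This is clear for sets avoiding $i$. For sets containing $i$, note that any member of the shifted family with $i$-th entry $1$ comes from a fully occupied fibre.

Repeated shifting ends in a down-closed family $D$ with $|D|=|S|$. Its members have at most $d$ ones, and

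$$
e(S)\le e(D)=\sum_{z\in D}|z|.
$$

Let $\delta_k$ be the proportion of the vectors with $k$ ones that belong to $D$. For a down-closed family, $\delta_k^{1/k}$ is nonincreasing in $k\ge1$. This is a consequence of the Kruskal-Katona theorem due to Bollobás and Thomason (1987). Hence there is a $k_0$ with $\delta_k\ge x^k$ for $k\le k_0$ and $\delta_k\le x^k$ for $k>k_0$. Since $\sum_{k\le d}\binom qk(\delta_k-x^k)=0$,

$$
e(D)-|S|\mu(x)=\sum_{k\le d}(k-k_0)\binom qk(\delta_k-x^k)\le0.
$$

**Step 2: growth of $\mu$.**

Let $j$ be a mode of $(a_k)$. Comparing two independent draws gives

$$
V\ge\tfrac12\Big(1-\sum_ka_k^2\Big)\ge\tfrac12(1-a_j).
$$

Put $b=d+x(q-d)$. If $j\ge1$, then

$$
(j-1)a_{j-1}+ja_j=\{j-1+x(q-j+1)\}\,a_{j-1}\le b\,a_{j-1}.
$$

Every other term of the mean satisfies $ka_k\le ba_k$. It follows, also when $j=0$, that $\mu\le b(1-a_j)\le2bV$. Since $x\mu'=V$ and $xF'/F=\mu$,

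$$
\frac{d\mu}{d\log F}=\frac V\mu\ge\frac1{2b}.
$$

Clearly $b\le q$. Also $F\ge\max\{1,(xq/d)^d\}$, so $b\le2dF^{1/d}$. Integrating from $F=|S|$ to $F=N$ gives

$$
\mu(1)-\mu(x)\ge\max\left\{\frac1{2q}\log\frac N{|S|},\ \frac14\left(|S|^{-1/d}-N^{-1/d}\right)\right\}. \tag{4}
$$

**Step 3: the boundary.** By (3),

$$
|\partial S|=\{|S|\mu(1)-e(S)\}+\{|S^c|\mu(1)-e(S^c)\}.
$$

Applying Step 1 and (4) to $S$ and to $S^c$ proves both inequalities.

**Step 4: the walk.** Let $\operatorname{vol}(S)=2e(S)+|\partial S|$. The stationary mass of $S$ is $u=\operatorname{vol}(S)/\{2N\mu(1)\}$, and its conductance is $|\partial S|/\{2\operatorname{vol}(S)\}$.

Suppose that $u\le1/2$ and $|\partial S|\le\operatorname{vol}(S)/4$. The bound $e(S)\le\mu(1)|S|$ and its analogue for $S^c$ show that $|S|/N$ and $|S^c|/N$ are both at least $3u/4$. Hence $h(|S|/N)\ge\frac34u\log(1/u)$. Using $\mu(1)\le d$, we conclude that

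$$
\Phi(u)\ge\min\left\{\frac18,\ \frac{3\log(1/u)}{32\,dq}\right\},\qquad u\le\frac12.
$$

The integral $\int_0^{1/2}du/(u\log^2u)$ is finite, and $\log(1/\pi_{\min})\le Cq$. So (M1) gives the bound $Cd^2q^2$. $\square$

## Appendix C. Proof of Theorem 2 (Fair-coin weights)

Put $d=n-p-2\ge1$ and $N=|A|/2$. Let $u_1,\dots,u_n\in\mathbb R^{d+1}$ be the rows of $U$. Probabilities below refer to the uniform law on $A$.

Each half $\{z\in A:z_i=b\}$ is the set of chambers cut out by the other $n-1$ hyperplanes on the slice $\{u_i^T\xi=2b-1\}$. Theorem 1 applies to this arrangement. Let $\sigma=|S|/|A|$, let $\sigma_{ib}$ be the density of $S$ in the half, and put $h_i=\{h(\sigma_{i0})+h(\sigma_{i1})\}/2$. Each edge lies in $n-1$ halves, so

$$
|\partial S|\ge\frac N{(n-1)^2}\sum_{i=1}^nh_i.
$$

It therefore suffices to prove

$$
\sum_ih_i\ge\frac n4\,\sigma\log(1/\sigma). \tag{5}
$$

If $\sigma\le1/4$, then $\sigma_{ib}\le2\sigma$ gives $h_i\ge\sigma\log\{1/(2\sigma)\}\ge\frac12\sigma\log(1/\sigma)$. For larger $\sigma$ we must show that $S$ cannot be close to a half in most coordinates.

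**A correlation bound.** Fix $i\ne j$ and consider the open cone $K_{ij}=\{u_i^T\xi>0>u_j^T\xi\}$. The number of chambers in $K_{ij}$ equals the number of sets $J$ of other indices, including the empty set, whose hyperplanes have a common point in $K_{ij}$. This is the usual count obtained by inserting the hyperplanes one at a time (Zaslavsky, 1975).

Every $J$ with $|J|<d$ qualifies, and none with $|J|>d$ does. A set with $|J|=d$ qualifies exactly when $u_i$ and $u_j$ have coefficients of the same sign in the linear dependence on $J\cup\{i,j\}$. Among $d+2\ge3$ nonzero numbers, at least a third of the pairs share a sign. Averaged over pairs $i,j$, the number of chambers in $K_{ij}$ is thus at least

$$
\sum_{k<d}\binom{n-2}k+\frac13\binom{n-2}d\ge\frac N3.
$$

By symmetry under complementation, the average of $\Pr(s_i\ne s_j)$ is at least $1/3$. The argument still applies after changing the signs of any rows of $U$. Hence, for all $\varepsilon\in\{\pm1\}^n$,

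$$
\mathsf E\Big(\sum_i\varepsilon_is_i\Big)^2\le n+\frac{n(n-1)}3\le\Big(\frac{3n}4\Big)^2, \tag{6}
$$

where the last step uses $n\ge3$.

**Conclusion.** Let $f=2\cdot\mathbf 1_S-1$ and $e_i=(1-|\mathsf Efs_i|)/2$. By (6) and the Cauchy-Schwarz inequality, $\sum_ie_i\ge n/8$.

The quantity $\frac12\sum_b\min\{\sigma_{ib},1-\sigma_{ib}\}$ is the least error probability in predicting $f$ from $s_i$. It therefore equals $\min\{\sigma,e_i\}$, which is at least $2\sigma e_i$. Since $h(x)\ge2\log2\cdot\min\{x,1-x\}$, we obtain $\sum_ih_i\ge\frac12n\sigma\log2$. This proves (5) for $1/4\le\sigma\le1/2$.

The flip chain crosses each available edge with probability $1/(2n)$. So $\Phi(u)\ge\log(1/u)/(16n^2)$ for $u\le 1/2$, and (M1) completes the proof. $\square$

## Appendix D. A construction of designs

The following lemma is a quantitative form of the union of oriented matroids of Lawrence and Weinberg (1981). A *repeat* in a binary string is a pair of equal adjacent entries.

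**Lemma 1.** *Let $G$ be an integer $n\times a$ matrix in general position, and let $b=n-p-1-a\ge1$. Let $B$ consist of all strings of length $n$ formed by a prefix realized by $G$ followed by a suffix with fewer than $b$ repeats. Either part may be empty. If $B$ contains no constant string, then $B=A(X)$ for a rational design $X$ in general position, with an intercept and $p$ covariates. The design can be computed from $G$ in polynomial time.*

*Proof.* Let $P_{ij}=(-1)^ii^{j-1}$ for $1\le j\le b$. This matrix is in general position. A polynomial of degree less than $b$ can follow exactly those sign sequences that have fewer than $b$ changes. So $P$ realizes a pattern on consecutive indices exactly when the pattern has fewer than $b$ repeats.

There is an integer $K$ of polynomial bit length such that, for $W\in\{G,P\}$:

1. every maximal minor of $W$ has absolute value in $[1,K]$;
2. every realized pattern is realized by a vector $W\xi$ whose entries have absolute values in $[1,K]$;
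3. if a pattern on $I$ is not realized, then for each $\xi$ some $i\in I$ has $s_i(W\xi)_i\le-\|W\xi\|_\infty/K$.

The first two follow from Hadamard's bound and Cramer's rule. For the third, let $D$ bound the maximal minors. The theorems of Gordan and Carathéodory give a relation $\sum_{i\in\Gamma}\lambda_is_iW_i=0$, where $\Gamma\subset I$ indexes a spanning set of rows and $1\le\lambda_i\le D$. Put $\nu=-\min_{i\in\Gamma}s_i(W\xi)_i\ge0$. The entries of $W\xi$ on $\Gamma$ have absolute value at most $nD\nu$, and Cramer's rule gives $\|W\xi\|_\infty\le n^2D^2\nu$.

Take $R=2^nK$, $\Lambda=\operatorname{diag}(R^{2i})$ and $U=[\,G\mid\Lambda P\,]$. In the Laplace expansion of a maximal minor of $U$, the term that assigns its last $b$ rows to $\Lambda P$ exceeds all other terms combined. So $U$ is in general position. By property 2, a member of $B$ with prefix length $\ell$ is realized by a vector of the form $R^{2\ell+1}G\xi+\Lambda P\zeta$.

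Conversely, suppose that $G\xi+\Lambda P\zeta$ realizes $z\notin B$. Let $\ell<n$ be the length of the longest prefix of $z$ realized by $G$. Then $P$ does not realize the remaining suffix. Put $\alpha=\|G\xi\|_\infty$ and $\alpha'=\|P\zeta\|_\infty$. Property 3 gives indices $i\le\ell+1\le j$ with

$$
s_i(G\xi)_i\le-\alpha/K,\qquad s_j(P\zeta)_j\le-\alpha'/K.
$$

If $i=j$, that entry has the wrong sign or vanishes. If $i<j$, correct signs at $i$ and $j$ require $\alpha<KR^{2i}\alpha'$ and $R^{2j}\alpha'<K\alpha$, which contradicts $R>K$. Thus $U$ realizes exactly $B$.

Finally, no $\xi\ne0$ has $U\xi\ge0$, because general position would let us perturb it to $U\xi>0$. By Stiemke's theorem there is a positive vector $\lambda$ with $U^T\lambda=0$, and linear programming finds one. Take as the columns of $X$ a basis, starting with $\mathbf 1$, of the orthogonal complement of the columns of $\operatorname{diag}(\lambda)U$. $\square$

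## Appendix E. Proof of Theorem 3 (Beta-Binomial weights)

**Upper bound.** Put $k=2p+4$. Suppose first that $n<4k$. The graph is connected by Theorem 2, and (2) shows that the conductance is at least $2^{-n}/(4n^2)$. The mixing time is then at most $e^{Cn}$, which suffices in this range.

Now let $n\ge4k$ and fix $z,z'\in A$. Draw a uniform vector $\omega\in\{0,1\}^n$ and an independent uniform ordering of the coordinates. Overwrite the entries of $z$ by those of $\omega$ in this order, and do the same for $z'$. Joining the two routes at $\omega$ gives a path from $z$ to $z'$ of length at most $2n$.

This path stays in $A$ if two events occur:

- the first $k$ coordinates avoid a fixed witness of $z$ and a fixed witness of $z'$;
- the restriction of $\omega$ to these $k$ coordinates is admissible for the corresponding rows of $X$.

Indeed, the old witnesses are intact during the first $k$ steps, and a new witness is in place from then on. Given the ordering, the second event has probability at least $1/2$ by (1). So the path stays in $A$ with probability at least

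$$
\frac12\binom{n-k}k\Big/\binom nk\ge\frac12\Big(1-\frac{4k}{3n}\Big)^k\ge\frac12e^{-2k^2/n}=:\epsilon.
$$

Route the mass $m^*(z)m^*(z')$ along the random path conditioned to stay in $A$, with loops erased.

To bound the load, suppose that the initial state is drawn from $\tilde m$ and that no conditioning is applied. The state after any fixed number of overwrites is then exchangeable. It equals a given $x$ with probability at most $\binom n{|x|}^{-1}\le2n\,\tilde m(x)$. Since $m^*\le\tilde m/Z$, the total flow through $x\in A$ is at most $4n(n+1)m^*(x)/\epsilon$.

By (2), each edge $e$ at $x$ has $Q(e)\ge m^*(x)/(4n^2)$. Hence (M2) applies with $\rho\le Cn^4/\epsilon$, $\ell=2n$ and $\log(4/\pi_{\min})\le Cn$. The mixing time is at most $Cn^6/\epsilon$.

**Lower bound.** The claim is trivial for $p<4$, so assume $p\ge4$. Let $G$ be the single column whose first $p+1$ entries are $1$ and whose other entries are $-1$. Then $b=n-p-2$.

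A constant string has no realized prefix longer than $p+1$, so its suffix has at least $b$ repeats. Lemma 1 therefore gives a design $X^\circ$. The sample with a single one in position $p+2$ is admissible, with prefix length $p+2$.

Let $z\in A$ have $j$ ones, where $1\le j\le p/4$, and prefix length $\ell$. Its suffix has at most $2j$ unequal adjacent pairs, so $n-\ell-1-2j\le b-1$. This says that $\ell\ge p+2-2j$. The first $p+2-2j$ entries are therefore equal, and they must be zeros because there are more than $j$ of them. Consequently

$$
\tilde m(A\cap\{|z|=j\})\le(1-j/n)^{p+2-2j}\le e^{-j(p-2j)/n}.
$$

Put $S=\{z\in A:|z|\le p/4\}$ and $S'=\{z\in S:|z|>p/4-5\}$. On $S'$ we have $j(p-2j)\ge p^2/8-50$. Thus

$$
\tilde m(S)\ge w_1\ge\frac1{2n^2},\qquad\tilde m(S')\le Ce^{-p^2/(8n)}. \tag{7}
$$

By symmetry $m^*(S)\le1/2$. A move of at most five flips can leave $S$ only from $S'$, so $Q(S,S^c)\le m^*(S')$. Now apply (M3). $\square$

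## Appendix F. Proof of Theorem 4 (Computational threshold)

**Part (i).** Since $\binom nk\le2^n/\sqrt n$, (2) gives $w_k\ge2^{-n}/(2\sqrt n)$. By (1), the acceptance probability satisfies $Z\ge1/(4\sqrt n)$.

**Part (ii).** Here constants may depend on $\kappa$. Take a graph with $v$ vertices, where $v$ is large, and with minimum vertex cover size $\tau\ge1$. Computing $\tau$ is NP-hard. Set

$$
M=v^2,\qquad n=v^6,\qquad p=\lfloor\kappa n\rfloor,\qquad\theta=\kappa-\tfrac12.
$$

*The design.* List the following linear forms in $\xi=(\xi_0,\dots,\xi_v)$:

- $M$ copies of $\xi_j$ for each vertex $j$;
- $Mv$ copies of $\xi_0-\xi_j-\xi_l$ for each edge $jl$;
- $Mv$ copies of each of $\xi_j-4\xi_0$ and $-\xi_j-4\xi_0$ for each vertex $j$.

These are the first $n_1=O(v^5)$ rows of a matrix $G^0$. Its remaining $n-n_1$ rows are copies of $-\xi_0$.

Let $G=G^0+\varepsilon\,(i^j)_{1\le i\le n,\,0\le j\le v}$. Each maximal minor is an integer polynomial in $\varepsilon$ whose leading coefficient is a nonzero Vandermonde determinant. Its coefficients have polynomial bit length. So for a suitable $\varepsilon=2^{-\mathrm{poly}(v)}$, the matrix $G$ is in general position and each row is within $\ell_1$ distance $0.01$ of the corresponding row of $G^0$. We need two properties.

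**(a)** *Some pattern realized by $G$ has exactly $M\tau$ ones, all among the first $n_1$ entries.* Take $\xi_0=1$, with $\xi_j=3$ on a minimum cover and $\xi_j=-1$ elsewhere.

**(b)** *Every realized pattern has at least $M\tau$ ones and at least $M\tau$ zeros among the first $n_1$ entries.* Normalize $\|\xi\|_\infty=1$ and suppose that there are fewer than $M\tau$ ones. Each form with $Mv$ copies then has a negative perturbed copy, so its own value is at most $0.01$. Hence $|\xi_j|\le4\xi_0+0.01$ for every vertex, which forces $\xi_0\ge0.24$. Each edge therefore has an endpoint with $\xi_j>0.1$. These endpoints form a cover and contribute $M$ ones each, a contradiction. Replacing $\xi$ by $-\xi$ gives the claim for zeros.

By (b), a constant string would need a suffix with at least $n-n_1\ge b$ repeats. So Lemma 1, applied to $G/\varepsilon$, gives a design $X$ in polynomial time. By (a) and (2),

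$$
Z\ge w_{M\tau}\ge e^{-Cv^3\log v}.
$$

Let $g(z)$ be the smaller of the numbers of ones and of zeros among the first $n_1$ entries of $z$. We show that

$$
m^*\{\lfloor g(z)/M\rfloor\ne\tau\}\le e^{-cv^2}. \tag{8}
$$

*Short prefixes.* Put $L=\lfloor\theta n\rfloor$, which exceeds $n_1$. If $z\in A$ has a decomposition with prefix length below $L$, its last $n-L$ entries have fewer than $b\le(1-\kappa)n$ repeats. Under independent Bernoulli$(t)$ labels, for any $t$, the expected number of these repeats is at least

$$
\frac{n-L-1}2\ge(1-\kappa)n+\frac{\theta n-1}2.
$$

One label changes the count by at most two. The bounded differences inequality, averaged over $t$, shows that such samples have $\tilde m$-mass at most $e^{-cn}$. Since $n=v^6$, a bound of the same form holds after division by $Z$.

*Long prefixes.* Fix a prefix length $\ell\ge L$ and an allowed suffix $\omega$. Attach to $\omega$ the prefix from (a), or its complement. This gives two admissible samples, with

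$$
k_-=M\tau+|\omega|\qquad\text{and}\qquad k_+=\ell-M\tau+|\omega|
$$

ones. By (b), a realized prefix with $\lfloor g/M\rfloor\ne\tau$ leads to a total count $k\in[k_-+M,\,k_+-M]$.

By (2), the second difference of $\log w_k$ is

$$
\log\frac{2k+1}{2k-1}+\log\frac{2n-2k+1}{2n-2k-1}\ge\frac1k+\frac1{n-k}\ge\frac4n.
$$

Moreover $(k-k_-)(k_+-k)\ge M(\ell-2M\tau-M)\ge M\theta n/2$. Therefore

$$
w_k\le\max\{w_{k_-},w_{k_+}\}\,e^{-2(k-k_-)(k_+-k)/n}\le e^{-\theta M}(w_{k_-}+w_{k_+}).
$$

For fixed $\ell$, the sum of $w_{k_-}+w_{k_+}$ over $\omega$ is at most $Z$, since it runs over distinct admissible samples. By Cover's formula, $G$ realizes at most $2n^v$ patterns. The long prefixes thus contribute at most $2n^{v+1}e^{-\theta v^2}$ to the left side of (8). This proves (8).

A sample within total variation distance $1/4$ of $m^*$ therefore yields $\tau=\lfloor g(z)/M\rfloor$ with probability at least $2/3$. $\square$

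## Appendix G. Proof of Theorem 5 (Posterior sampling)

Let $y$ be the observed responses. Let $L(y\mid z)$ be their probability given $z$, with the model and its coefficients integrated out, and put $L(y)=\sum_zm^*(z)L(y\mid z)$. Write $\Pi_y$ for the posterior.

Given $z\in A$, put $t=|z|/n\in[1/n,1-1/n]$. In the intercept-only model,

$$
\beta_0\mid z\sim\mathsf N\big(\operatorname{logit}t,\ 1/\{t(1-t)\}\big).
$$

This density is at least $cn^{-1/2}$ on $[-1,1]$. For $|\beta_0|\le1/n$, the likelihood of any $y$ is at least $2^{-n}/e$. Hence

$$
L(y\mid z)\ge c_n2^{-n}\quad\text{for all }y\text{ and all }z\in A,\qquad c_n=cn^{-5/2}. \tag{9}
$$

Now let $y$ be uniform on $\{0,1\}^n$. For any $E\subset A$, (9) gives

$$
\mathsf E\,\Pi_y(z\in E)\le c_n^{-1}\sum_yL(y)\,\Pi_y(z\in E)=m^*(E)/c_n. \tag{10}
$$

**Part (ii).** Run the reduction of Appendix F with a uniformly drawn $y$. By (8) and (10), a posterior draw of $z$ reveals $\tau$ with probability tending to one.

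**Part (i).** Use the design $X^\circ$ and the sets $S,S'$ of Appendix E. By Markov's inequality, (10) and Hoeffding's inequality, the following hold together with probability at least $1-C/n$:

$$
L(y)\le n2^{-n},\qquad\Pi_y(S')\le n\,m^*(S')/c_n,\qquad|y|\ge2n/5+1.
$$

Fix such a $y$. From (7), (9) and $1/(4\sqrt n)\le Z\le1$ we obtain

$$
\min\{\Pi_y(S),\Pi_y(S^c)\}\ge cn^{-11/2},\qquad\Pi_y(S')\le Cn^4e^{-p^2/(8n)}.
$$

The other steps of the sampler preserve $\Pi_y$ and leave $z$ unchanged, so only the update of $z$ can cross between $S$ and $S^c$. Local moves contribute at most $\Pi_y(S')$ to $Q(S,S^c)$. By reversibility of the Metropolis-Hastings step, global moves contribute at most the stationary probability of proposing a member of $S$.

By (9), the coefficients with likelihood below $e^{-2n}$ have posterior probability at most $e^{-n}/c_n$. For all other coefficients,

$$
\sum_{i:\,y_i=1}\max\{-\eta_i,0\}\le2n.
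$$

The logistic function has slope at most $1/4$, so the expected number of ones in a global proposal is then at least $|y|/2-1/2\ge n/5$. Members of $S$ have at most $n/12$ ones. By Hoeffding's inequality, the proposal lies in $S$ with probability at most

$$
e^{-2n(7/60)^2}\le e^{-n/72}\le e^{-p^2/(8n)}.
$$

Altogether $Q(S,S^c)\le Cn^4e^{-p^2/(8n)}$, and (M3) gives the result. $\square$

## References

Albert, A. and Anderson, J. A. (1984). On the existence of maximum likelihood estimates in logistic regression models. *Biometrika* 71, 1–10.

Bollobás, B. and Thomason, A. (1987). Threshold functions. *Combinatorica* 7, 35–38.

Brown, K. S. and Diaconis, P. (1998). Random walks and hyperplane arrangements. *Annals of Probability* 26, 1813–1854.

Candès, E. J. and Sur, P. (2020). The phase transition for the existence of the maximum likelihood estimate in high-dimensional logistic regression. *Annals of Statistics* 48, 27–42.

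Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers* 14, 326–334.

Fouskakis, D., Ntzoufras, I. and Draper, D. (2015). Power-expected-posterior priors for variable selection in Gaussian linear models. *Bayesian Analysis* 10, 75–107.

Fouskakis, D., Ntzoufras, I. and Perrakis, K. (2018). Power-expected-posterior priors for generalized linear models. *Bayesian Analysis* 13, 721–748.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69, 217–232.

Höffgen, K.-U., Simon, H.-U. and Van Horn, K. S. (1995). Robust trainability of single neurons. *Journal of Computer and System Sciences* 50, 114–125.

Johnson, D. S. and Preparata, F. P. (1978). The densest hemisphere problem. *Theoretical Computer Science* 6, 93–107.

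Lawrence, J. and Weinberg, L. (1981). Unions of oriented matroids. *Linear Algebra and its Applications* 41, 183–200.

Levin, D. A. and Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd edition. American Mathematical Society.

Marc, T. (2026). Edge-isoperimetric inequalities in chamber graphs of hyperplane arrangements. arXiv:2604.01061.

Morris, B. and Peres, Y. (2005). Evolving sets, mixing and heat kernel bounds. *Probability Theory and Related Fields* 133, 245–266.

Pérez, J. M. and Berger, J. O. (2002). Expected-posterior prior distributions for model selection. *Biometrika* 89, 491–511.

Porwal, A. and Rodriguez, A. (2021). Laplace power-expected-posterior priors for generalized linear models with applications to logistic regression. arXiv:2112.02524. A revised version appeared in *Bayesian Analysis*, doi:10.1214/23-BA1389.

Rubinstein, B. I. P., Bartlett, P. L. and Rubinstein, J. H. (2009). Shifting: one-inclusion mistake bounds and sample compression. *Journal of Computer and System Sciences* 75, 37–59.

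Sinclair, A. (1992). Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing* 1, 351–370.

Zaslavsky, T. (1975). Facing up to arrangements: face-count formulas for partitions of space by hyperplanes. *Memoirs of the American Mathematical Society* 154.
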